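# Three Is the Optimal Order of A Priori Generalization Bounds for Nearly-Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golikov (2024) bounded the generalization gap of a leaky ReLU network with negative slope $1-\epsilon$ before training and independently of width. That bound contains a term of order $\epsilon^2$ which does not decrease with the sample size $m$. We determine how far this term can be reduced. For gradient flow from any initialization with bounded operator norms, we prove a bound of order $(m^{-1/2}+\epsilon^3)/\gamma$ at margin $\gamma$, valid at every finite time. With two layers the cubic term is absent. With three or more layers it is necessary, up to logarithmic factors. We construct an initialization of polynomial width, in dimension $O(\log m)$, from which gradient flow fits the whole sample with margin $\epsilon^3/\mathrm{polylog}(m)$ in constant time, while its test error tends to $1/2$. The flow does so by writing an error-correcting encoding of the labels into its first layer. The construction includes ordinary ReLU networks.

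## 1 Introduction

A generalization bound is *a priori* if it can be evaluated without training the model. For overparameterized networks one would like such a bound to depend on depth, training time and the operator norms of the initial weights, but not on width.

Golikov (2024) obtained a bound of this kind by treating a leaky ReLU network as a perturbation of a linear one. It has the form
$$R\le \hat R_\gamma+\Upsilon+\frac{\Delta\,\epsilon^\kappa}{\gamma},\qquad \kappa\in\{1,2\}. \tag{1}$$
Here $R$ is the test error, $\hat R_\gamma$ is the training error at margin $\gamma$, $\Upsilon=O(m^{-1/2})$, and $\epsilon$ measures the nonlinearity. More data does not reduce the last term, so this term confines the bound to nearly-linear networks.

It is natural to regard this term as an artifact of stopping the expansion early. Better proxy models might raise the order $\kappa$ indefinitely, and eventually give a bound for ReLU networks. We show that the order can be raised exactly once.

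**Idea.** Gradient flow keeps the weights within $O(\epsilon+m^{-1/2})$ of a linear network that knows nothing about the sample. Information about individual examples must be stored in this deviation. One nonlinear layer cannot retrieve it, because shallow networks have small capacity. Two nonlinear layers can, and each costs another factor $\epsilon$. Memorization therefore first becomes visible at order $\epsilon^3$.

**Contributions.** Theorem 5.1 proves (1) with $\kappa=3$ for all depths, widths and finite training times. Our main result, Theorem 5.2, shows that from depth three on, gradient flow can memorize random labels at this order. Hence no $\kappa>3$ is possible. For any fixed nonlinearity, including ReLU, there is also no bound of the form $\mathrm{poly}(d,1/\gamma,\log(\text{width}))\,m^{-c}$ under these hypotheses (Corollary 5.3).

## 2 Comparison to previous work

**Advantages.**

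1. The upper bound improves the order of Golikov (2024) from two to three, and removes the residual term for two layers.
2. It needs no assumption on the training trajectory and no finite-precision arithmetic. It does not depend on the input dimension. It is finite at all times, whereas the earlier bound diverges in finite time for three or more layers.
3. The lower bound concerns the network that training actually returns, with all layers trained. It therefore constrains every proof technique, including stability, compression and information-theoretic arguments.

**Disadvantages.**

1. The hard initialization is specially designed, though independent of the sample. We prove no lower bound for Gaussian initialization.
2. The two bounds match only up to a power of $\log m$.
3. Our constants grow quickly with time and depth. We claim no numerical improvement on a particular dataset.
4. We study gradient flow on the given inputs. Golikov (2024) first whitens them, and remarks that this step is not essential for a bound of the form (1). We do not treat empirical whitening or finite step sizes.

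## 3 Related work

**Norm-based bounds.** The bounds of Bartlett et al. (2017) and Neyshabur et al. (2018) grow with width when only operator norms and the Frobenius distance from initialization are controlled. Those of Golowich et al. (2018) and Shamir (2026) are width-independent, but need the Frobenius norms of the weights themselves.

Daniely and Granot (2019) allow a nonzero reference point for smooth activations. For two layers, Daniely and Granot (2024), Magen and Shamir (2023) and Lei and Xie (2026) give initialization-dependent bounds, and our Lemma 6.2 is an estimate of that kind. Magen and Shamir also show that a matrix near a nonzero reference can store arbitrary labels if it is followed by a suitable Lipschitz function. We use their idea of combining a stored message with an address supplied by the input. In our setting the decoder must be a leaky ReLU network of bounded norm, and the message must be written by training.

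**Algorithm-dependent bounds.** For smooth losses, stability gives bounds that vanish with $m$ at fixed training time (Hardt et al., 2016). For specially designed nonsmooth convex losses, gradient descent can overfit (Amir et al., 2021), in some constructions by encoding the sample in its iterate (Schliserman et al., 2025).

**Programming the training process.** Abbe and Sandon (2020) and Abbe et al. (2021) design initializations from which gradient methods emulate arbitrary algorithms. Our encoding stage is in this spirit. Emulation alone does not give our lower bound, since the output must have a large margin while the operator norms and the training time stay bounded.

**Tools.** We use the standard local decoder of Reed–Muller codes (see Yekhanin, 2012). Briët et al. (2012) used locally decodable codes for a related purpose, to disprove cotype for tensor products. Our growth estimate adapts the monotonicity of the normalized margin of homogeneous networks (Lyu and Li, 2020; Ji and Telgarsky, 2020).

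## 4 Our approach

**A third-order proxy.** We keep the proxy method of Golikov (2024). Write the activation as $z+\epsilon\psi(z)$. The forward pass then becomes a fixed-point equation whose nonlinear part carries a factor $\epsilon$. We start from the forward pass of a trained linear network and iterate twice. The result has error $O(\epsilon^3)$, and it is a one-hidden-layer network on sample-independent features.

**Memorization at third order.** The hard distribution consists of *queries*, which have random labels, and a few *anchors*, which have label $+1$. Through the anchors, the upper layers exert a force of our choice on the first layer.

Training has two stages. In the first, the first layer is polynomially small, so a long computation fits into a very short time. The flow reads the labels and sets the signs of the first-layer weights to a codeword. In the second stage the first layer grows at speed about $\epsilon$ and keeps its direction. Local decoding allows each label to be recovered from the codeword with bounded operator norms.

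## 5 Main results

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\hat{\mathbb E}$ for the sample average. We put $W_{l:k}=W_l\cdots W_k$. Scalar functions act on vectors entrywise.

### 5.1 Setup

**Model.** For $\epsilon\in[0,1]$ let $\alpha=1-\epsilon$, $\psi(z)=\max(0,-z)$ and $\phi(z)=z+\epsilon\psi(z)$. Then
$$\phi(z)+\phi(-z)=\epsilon|z|,\qquad \phi(z)-\phi(-z)=(2-\epsilon)z. \tag{2}$$
The network with weights $\theta=(W_1,\dots,W_L)$, $L\ge2$, is
$$z_1=W_1x,\qquad z_{l+1}=W_{l+1}\phi(z_l),\qquad f_\theta(x)=z_L\in\mathbb R .$$

**Data.** The sample consists of $m$ independent draws from a distribution on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{\pm1\}$. The initialization does not depend on the sample.

**Training.** Let $\mathcal L(\theta)=\frac12\hat{\mathbb E}(y-f_\theta(x))^2$. A gradient flow is an absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the Clarke subdifferential. Our results hold for every solution. We use two standard facts.

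- **(F1)** The set $\partial\mathcal L$ is the convex hull of limits of gradients taken outside any given null set (Clarke, 1983, Theorem 2.5.1). Thus $-\dot\theta$ is a convex combination of backpropagated gradients with *gates* $\phi'(z)\in\{\alpha,1\}$. The gates are the true derivatives where $z\ne0$. The gates of a first-layer neuron at $x\neq0$ and at $-x$ sum to $2-\epsilon$.
- **(F2)** Since $\mathcal L$ is locally Lipschitz and semialgebraic, $\frac{d}{dt}\mathcal L=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020, Lemma 5.2 and Theorem 5.8).

**Performance measure.** Let $R(t)=\mathbb P(yf_{\theta(t)}(x)<0)$. Let $\hat R_\gamma(t)$ be the fraction of sample points with $yf_{\theta(t)}(x)<\gamma$.

### 5.2 Generalization bound

**Theorem 5.1.** *Let $\beta,\gamma>0$, $t\ge0$, $\delta\in(0,1)$ and $\epsilon\in[0,1]$. Suppose $\|W_l(0)\|\le\beta$ for all $l$, and put*
$$u=1+\beta+(1+\beta^L)\sqrt t,\qquad v=Lt\,u^{2L-1}\exp\big(2Lt\,u^{2L-2}\big).$$
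*With probability at least $1-\delta$, every gradient flow satisfies*
$$R(t)\le\hat R_\gamma(t)+\Upsilon+\frac{\Delta\,\epsilon^3}{\gamma},$$
*where $\Delta=L(L-1)(L-2)(1+3v)u^L$ and*
$$\Upsilon=\sqrt{\frac{\ln(2/\delta)}{2m}}+\frac{u^L}{\gamma\sqrt m}\Big[2+24L^3\epsilon+(L-1)(L-2)\,v\,\epsilon^2\big(2+\sqrt{8\ln(2/\delta)}\big)\Big].$$

### 5.3 Matching lower bound

**Theorem 5.2.** *Fix $L\ge3$ and $\beta,t>0$. There is $C=C(L)$ such that the following holds for all sufficiently large $m$ and all $\epsilon\in[m^{-1/3},1]$. There are a distribution in dimension $d\in[\ln m,\,C\ln m]$ and an initialization with widths at most $m^C$ and $\|W_l(0)\|\le\beta$ such that, with probability at least $1-1/m$, every gradient flow satisfies*
$$\hat R_\gamma(t)=0\quad\text{for }\gamma=\frac{\epsilon^3}{(\ln m)^C},\qquad\qquad R(t)=\frac12-\frac1d .$$

This range of $\epsilon$ contains every case in which $\epsilon^3$ exceeds the sampling error $m^{-1/2}$.

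**Corollary 5.3.** *Fix $L\ge3$ and $\beta,t,c,C'>0$, and let $n_{\max}$ be the largest width. Neither of the following holds with probability $1/2$ for all $m$, all $\gamma\in(0,1]$, all distributions and all initializations with $\|W_l(0)\|\le\beta$.*

1. *For a fixed $\kappa>3$ and all $\epsilon$: $\ R\le\hat R_\gamma+C'(d\ln(mn_{\max}))^{C'}(m^{-c}+\epsilon^\kappa)/\gamma$.*
2. *For a fixed $\epsilon\in(0,1]$: $\ R\le\hat R_\gamma+C'(d\ln(mn_{\max})/\gamma)^{C'}m^{-c}$.*

*Proof.* Apply Theorem 5.2, taking $\epsilon=m^{-\min(1/3,\,c/4)}$ in the first case. Both right-hand sides tend to zero, while $R\to1/2$. ∎

## 6 Proof of Theorem 5.1

Let $\bar\theta=(\bar W_l)$ be the gradient flow of the linear network $f^0_\theta(x)=W_{L:1}x$ on the population loss $\bar{\mathcal L}=\frac12\mathbb E(y-f^0_\theta)^2$, started at $\theta(0)$. It does not depend on the sample.

By (F2) and Cauchy–Schwarz, both flows stay within $(1+\beta^L)\sqrt{t/2}\le u$ of $\theta(0)$ up to time $t$. Their weight matrices have operator norm at most $u$.

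Put $\chi=\|(\hat{\mathbb E}-\mathbb E)yx\|+\|(\hat{\mathbb E}-\mathbb E)xx^\top\|_F$. We have $\mathbb E\chi\le2/\sqrt m$, and one sample point changes $\chi$ by at most $4/m$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$\chi\le\big(2+\sqrt{8\ln(2/\delta)}\big)/\sqrt m. \tag{3}$$

**Lemma 6.1.** $\sum_l\|W_l(t)-\bar W_l(t)\|_F\le v(3L\epsilon+\chi)$.

*Proof.* Each gate matrix is within $\epsilon$ of the identity. Hence $|f-f^0|\le L\epsilon u^L$ and $\|\nabla_{W_l}f-\nabla_{W_l}f^0\|_F\le L\epsilon u^{L-1}$. For the linear network, the empirical and population gradients differ by at most $u^{2L-1}\chi$ in each layer. Therefore
$$\|\dot\theta+\nabla\bar{\mathcal L}(\theta)\|\le\sqrt L\,u^{2L-1}(3L\epsilon+\chi).$$
On the convex set $\{\max_l\|W_l\|\le u\}$ we have $\|\mathbb E(y-f^0)x\|\le2u^L$, and the second differential of $W_{L:1}$ has norm at most $Lu^{L-2}$. So $\nabla^2\bar{\mathcal L}\succeq-2Lu^{2L-2}I$ there. Grönwall's inequality for $\|\theta-\bar\theta\|$ gives the claim. ∎

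The preactivations at time $t$ satisfy $z_l=W_{l:1}x+\epsilon\sum_{1\le k<l}W_{l:k+1}\psi(z_k)$. Define
$$z_l^{(0)}=\bar W_{l:1}x,\qquad z_l^{(i+1)}=W_{l:1}x+\epsilon\sum_{1\le k<l}W_{l:k+1}\psi\big(z_k^{(i)}\big),$$
and take $g=z_L^{(2)}$ as the proxy. The errors $a_l^{(i)}=u^{-l}\|z_l-z_l^{(i)}\|$ satisfy $a_l^{(0)}\le L\epsilon+v(3L\epsilon+\chi)$ and $a^{(i+1)}_l\le\epsilon\sum_{k<l}a^{(i)}_k$. Thus, for all $\|x\|\le1$,
$$|f(x)-g(x)|\le\binom{L-1}{2}u^L\epsilon^2\big(L\epsilon+v(3L\epsilon+\chi)\big). \tag{4}$$

The next lemma bounds the capacity of the proxy. It is proved in Appendix B.1.

**Lemma 6.2.** *Let $\xi(x)$ and $c(x)$ be fixed vector-valued maps with $\|\xi(x)\|\le1$ and $\|c(x)\|\le B_0$. Let $\sigma$ denote independent random signs attached to the sample points. Then, in any dimensions,*
$$\mathbb E_\sigma\sup_{\|a\|\le1,\ \|U\|_F\le B}\hat{\mathbb E}\big[\sigma\,a^\top\psi(c(x)+U\xi(x))\big]\le\frac{6(B_0+B)}{\sqrt m}.$$

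Take the sample-independent features
$$\xi(x)=L^{-1/2}\big(x,\ u^{-1}\psi(z_1^{(0)}),\ \dots,\ u^{2-L}\psi(z^{(0)}_{L-2})\big).$$
Then $z_l^{(1)}=B_l(\theta)\xi(x)$, where $B_l(\theta)=\sqrt L\,[W_{l:1},\epsilon uW_{l:2},\dots,\epsilon u^{l-1}W_l,0]$. Telescoping the products gives $\|B_l(\theta)-B_l(\theta(0))\|_F\le L^{3/2}u^l$. Also $\|B_l(\theta(0))\xi(x)\|\le Lu^l$.

Apply Lemma 6.2 to each of the $L-1$ nonlinear summands of $g$. The class of all proxies with $\|\theta-\theta(0)\|\le u$ and $\max_l\|W_l\|\le u$ then has Rademacher complexity at most $\mathfrak R=(1+12L^3\epsilon)u^L/\sqrt m$.

The ramp loss at scale $\gamma$ is $1/\gamma$-Lipschitz and lies between the two losses defining $R$ and $\hat R_\gamma$. The Rademacher bound (Mohri et al., 2018, Theorem 3.3), applied to the proxies, gives with probability at least $1-\delta/2$
$$R(t)\le\hat R_\gamma(t)+\frac{2\mathfrak R}{\gamma}+\sqrt{\frac{\ln(2/\delta)}{2m}}+\frac2\gamma\sup_{\|x\|\le1}|f-g|.$$
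Inserting (3) and (4) proves the theorem. ∎

## 7 Proof of Theorem 5.2

### 7.1 Parameters and data

The notation of Section 6 is no longer in use. Let $k=\lceil3\log_2m\rceil$, $K=k+1$ and $d=9k+8$. We use five small parameters:
$$\mu=k^{-C_1},\quad\rho=k^{-C_2},\quad\lambda=k^{-C_3},\quad\zeta=m^{-C_4},\quad\eta=\zeta^{C_5}.$$
The $C_i$ are large absolute constants, chosen in this order. We write $X\lesssim Y$ if $|X|\le k^{C}Y$, and $X=O^*(Y)$ if $|X|\le m^{C}Y$. In both cases $C$ is absolute and **independent of the $C_i$**. Plain $O(\cdot)$ hides constants depending on $L$. All estimates are for sufficiently large $m$, uniformly in $\epsilon$.

Number the input coordinates $0,\dots,d-1$. For $z\in\{0,1\}^k$ let
$$x_z=(1;\ z_1,1-z_1,\dots,z_k,1-z_k;\ \underbrace{1,\dots,1}_{7K}).$$
This vector has exactly $8K$ ones. The distribution is as follows.

- Each of the $2d$ *anchors* $\pm e_a$ has probability $\pi_0=d^{-2}$ and label $+1$.
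- With the remaining probability $1-2/d$, the input is a *query* $\rho x_z$ with $z$ uniform. Its label is an independent fair sign.

Note that $\mathbb E\,yx=0$. By a union bound and McDiarmid's inequality, the following hold together with probability at least $1-1/m$:

- the sampled queries are distinct;
- each anchor has empirical frequency $\hat\pi(\pm e_a)$ within $k/\sqrt m$ of $\pi_0$;
- $\|\hat{\mathbb E}\,yx\|\le k/\sqrt m\le\epsilon$.

Fix such a sample. Let $y_z$ be the label of $\rho x_z$ if this query was sampled, and $y_z=0$ otherwise.

### 7.2 The code

Call a function on $\mathbb R^n$ *admissible* if it has the form $S\mapsto\sum_\tau b_\tau|A_\tau S|$ with $O^*(1)$ terms, where $\|b\|=O(1)$, $\|A\|=O(1)$ and $A\mathbf 1=0$. Here $A$ is the matrix with rows $A_\tau$. If $\Pi$ is the projection orthogonal to $\mathbf 1$, then $\sum_\tau|b_\tau||A_\tau S|=O(\|\Pi S\|)$.

**Lemma 7.1.** *There are $n=O^*(1)$, an admissible function $\mathrm{Dec}$ and a number $\varsigma\gtrsim1$ with the following property. To each message $(y_z)$ with entries in $\{0,\pm1\}$ one can assign a matrix $M\in\{\pm1\}^{n\times d}$, with rows $M_j$, so that:*

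1. *Only column $0$ depends on the message. It is given by $M_{j0}=\Psi_j(\sum_zG_{jz}y_z)$, for fixed integers $G_{jz}=O^*(1)$ and fixed maps $\Psi_j:\mathbb Z\to\{\pm1\}$.*
2. *We have $|M_jx_z|\le2K$. The multiset $\{|M_jx_z|\}_{j\le n}$ depends neither on $z$ nor on the message.*
3. *$\mathrm{Dec}(n^{-1/2}|Mx_z|)$ equals $\varsigma$ if $y_z=1$, and $-\varsigma$ otherwise.*

The proof is in Appendix B.2. By item 2, the number $\varpi=\|\Pi\,n^{-1/2}|Mx_z|\|\le2K$ is a constant.

We also need an admissible function with positive coefficients such that
$$\big|\mathrm{Pen}(S)-\|\Pi S\|\big|\le\|\Pi S\|/m .$$
It is supplied by the $\ell_1$ case of Dvoretzky's theorem (Gordon, 1985). For $n'\ge Cnm^2$, a standard Gaussian $n'\times n$ matrix $\mathsf G$ has, with positive probability, $\|\mathsf G\|\le3\sqrt{n'}$ and $\sqrt{\pi/2}\,\|\mathsf GS\|_1/n'\in(1\pm1/m)\|S\|$ for all $S$. Take $\mathrm{Pen}(S)=\sqrt{\pi/2}\,\|\mathsf G\Pi S\|_1/n'$.

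### 7.3 The network

The first layer has *active* and *passive* neurons. The weights of the active ones form a matrix $\eta W$. The rows of $W$ are:

- a quadruple $w_j,w_j',o_j,o_j'$ for each $j\le n$;
- a pair $w_*,w_*'$;
- a *register* $q_z^\sigma$ for each $z$ and each $\sigma=\pm1$.

Initially $w_j=-w_j'$ equals $\zeta^6M_j$ outside column $0$, and is zero in column $0$. Further, $o_j=-o_j'=w_*=-w_*'=\zeta^6\mathbf 1$ and $q_z^\sigma=2(\sigma,1,\dots,1)$. None of this depends on the sample.

Put $h=\phi(Wx)$ and
$$D_j=\phi(w_jx)-\phi(w_j'x),\qquad S_j=\phi(w_jx)+\phi(w_j'x),\qquad O_j=\phi(o_jx)-\phi(o_j'x).$$
Define $D_*$ in the same way from $w_*,w_*'$. The upper layers will compute
$$F(W,x)=\sum_\tau b_\tau\,|A_\tau h+c_\tau(x)|,$$
where the *offsets* $c_\tau$ are functions on the finite support of the distribution.

To *lock* a block at level $c$ at a point means to replace each of its terms $|P|$ there by
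$$\max(|P|,c)=\tfrac12|P+c|+\tfrac12|P-c| .$$
A locked term exerts no force while $|P|<c$. We also use
$$\vartheta(D,O)=\tfrac32\big(|2D-O|+|2D+O|\big)-\tfrac12\big(|5D-4O|+|5D+4O|\big)+|O|,$$
which equals $\min\{(6|D|-3|O|)_+,\ |D|+|O|\}$. It vanishes for $2|D|\le|O|$, and it equals $|D|+|O|$ on the *plateau* $5|D|\ge4|O|$.

The function $F$ is the sum of seven blocks.

1. **Drive:** $n^{-1/2}\sum_j\vartheta(D_j,O_j)$.
2. **Bias:** $b_*|D_*|$, where $b_*^2=\epsilon\varpi/(8K(2-\epsilon))\le\epsilon$. It is locked at $\zeta^{-6}$ on queries.
3. **Penalty:** $-\mathrm{Pen}(S)$. It is locked at $\zeta^{-4}$ on anchors and at $\zeta^{-6}$ on queries.
4. **Decoder:** $\mu\,\mathrm{Dec}(S)$. It is locked at $\zeta^{-6}$ everywhere.
5. **Readers:** for each $z,\sigma$, a pair of terms that at the point $x=\rho x_z$ equals
$$\tfrac\zeta2\big(|J+8K\rho|-|J-8K\rho|\big),\qquad J=\phi(q_z^\sigma x)-q_z^\sigma(0)x .$$
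6. **Writers:** for each $j,\sigma$, a group of terms that at the point $x=\sigma e_0$ equals
$$\sigma\zeta^4\sum_{\nu\in\mathbb Z}\frac{\Psi_j(\nu+1)-\Psi_j(\nu)}2\,\Big|\Lambda-\nu-\tfrac12+\zeta^4D_j\Big|,\qquad \Lambda=\sigma\sum_zG_{jz}\big(\phi(q_z^\sigma x)-2\big).$$
Here $\Psi_j(\nu)$ is reset to zero for $|\nu|>\sum_z|G_{jz}|$.
7. **Constant:** $\zeta^{-7}$.

At all other points, the offsets inside the absolute values of a reader or writer are set to $\zeta^{-6}$. Its terms share one linear form and their coefficients sum to zero, so this switches it off.

In blocks 5 and 6 we split the small prefactor evenly between $b_\tau$ and $(A_\tau,c_\tau)$. Then $F$ has $O^*(1)$ terms, with $\|A\|=O(1)$ and $\|b\|=O(1)$.

**Realizing the offsets.** The functions $(-x_a)_+$, $(x_a-x_0)_+$ and $(x_0-x_{d-1})_+$ vanish on queries, and they span the indicators of all anchors. Among queries, $(\langle x_z,x\rangle-(8K-1)x_0)_+/\rho$ is the indicator of $\rho x_z$. Finally, $P_+=(\phi(P)+\alpha\phi(-P))/(1-\alpha^2)$.

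Each offset is therefore a combination of $O^*(1)$ fixed neurons, with coefficients $O^*(\zeta^{-7})$. These are the passive neurons. We multiply their incoming weights by $\sqrt\eta$ and their outgoing weights by $\lambda\sqrt\eta$. Both matrices then have Frobenius norm at most $\eta^{1/3}$.

**Realizing $F$.** Each term gets two second-layer neurons, with preactivations $\pm\lambda\eta(A_\tau h+c_\tau)$. If $L=3$, put $W_3=\lambda(b^\top,b^\top)$. If $L>3$, let $W_3$ have the two rows $\pm\lambda(b^\top,b^\top)$, let $W_l=\lambda\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ for $3<l<L$, and let $W_L=\lambda(1,-1)$.

All operator norms are $O(\lambda)\le\beta$, and all widths are $O^*(1)$. By (2), with these upper layers,
$$f=\Gamma\eta F,\qquad \Gamma=\epsilon\lambda^{L-1}(2-\epsilon)^{L-3}.$$

### 7.4 The upper layers barely move

We rescale time $t'\in[0,t]$ to $s=\Gamma t'/\eta$, so that training ends at $s_1=\Gamma t/\eta$. Put $\bar s=s+\zeta^{-8}$. Let $\iota=\zeta^{50}$ for $s\le\zeta^{-8}$, and $\iota=\epsilon\lambda$ afterwards.

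**Lemma 7.2.** *For $s\le s_1$ we have $\|W\|_F\le O^*(1)+O(s)$. On the support of the distribution, $|f|\le\iota$ and $f=\Gamma\eta\,(F(W,x)+O(\iota\bar s))$. For almost every $s$, the derivative $dW/ds$ is a convex combination of matrices*
$$\hat{\mathbb E}\Big[y\,g\sum_\tau b_\tau g_\tau\nabla_W(A_\tau h)\Big]+O(\iota),$$
*where $\nabla_W$ uses first-layer gates as in (F1) and the error is in Frobenius norm. The numbers $g\in[0,2^L]$ and $g_\tau\in[-1,1]$ depend on $x$ and satisfy:*

- *$g=1$ whenever $|F|$ exceeds a threshold of order $\iota\bar s$;*
- *$g_\tau=\mathrm{sign}(A_\tau h+c_\tau)$ whenever $|A_\tau h+c_\tau|>\delta_\tau$, where $\|(\delta_\tau)_\tau\|=O(\iota\bar s)$.*

*Proof.* Work up to the first time at which $\|W_1\|_F=\epsilon$ or an upper layer has moved by $\lambda$. Until then $|f|\le\epsilon$. Write
$$\hat{\mathbb E}(y-f)\nabla f=\hat{\mathbb E}\,y\nabla f^0+\hat{\mathbb E}\,y(\nabla f-\nabla f^0)-\hat{\mathbb E}f\nabla f,$$
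where $f^0=W_{L:1}x$. The first summand is linear in $\hat{\mathbb E}\,yx$, which has norm at most $\epsilon$. Hence
$$\|\dot W_l\|_F=O(\epsilon)\prod_{l'\ne l}\|W_{l'}\| .$$

For $l=1$ this gives $\|dW/ds\|_F=O(1)$ and $\|W_1\|_F=O(\eta^{1/3}+\Gamma t')$. For $l\ge2$ it then gives
$$\|W_l(t')-W_l(0)\|_F=O\big(\epsilon\lambda^{L-2}t'(\eta^{1/3}+\Gamma t')\big)\le\epsilon\lambda\iota .$$
So the stopping time exceeds $t$.

The incoming passive weights move no faster than the norm of the outgoing passive weights, and conversely. Both norms stay below $2e^t\eta^{1/3}$. In the units of $c_\tau$, the offsets therefore change by $O(e^{2t}\eta^{2/3}s/(\lambda\Gamma))\le\epsilon\iota s$.

It follows that the preactivations of each layer $l\ge2$ are within $O(\lambda^{l-1}\eta\epsilon\iota\bar s)$ of those computed from the current $W$ with all other weights at their initial values. This proves the formula for $f$. It also gives $|f|=O(\Gamma\eta\bar s)\le\iota$.

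In the backpropagated gradient, keep the gates, replace the upper weights by their initial values, and replace $y-f$ by $y$. This changes $dW/ds$ by $O(\iota)$. The two neurons of term $\tau$ contribute the difference of their gates, which we call $\epsilon g_\tau$. Each later hidden layer contributes the sum of its two gates. We call the product of these sums $(2-\epsilon)^{L-3}g$. The stated properties follow from the preactivation bounds. ∎

### 7.5 The flow encodes the sample

Let $M$ be the matrix assigned to the sampled labels. Define a matrix $V$ of the same shape as $W$, with zero registers and with
$$(w_j,w_j',o_j,o_j')=\frac{(2-\epsilon)\pi_0}{\sqrt n}\,(M_j,-M_j,\mathbf 1,-\mathbf 1),\qquad(w_*,w_*')=(2-\epsilon)\pi_0b_*\,(\mathbf 1,-\mathbf 1).$$
Its norm $v_0=\|V\|_F$ satisfies $1\lesssim v_0\le1$.

**Lemma 7.3.** *At time $s_0=\zeta^{-5}$ we have $\|W(s_0)/s_0-V\|_F\lesssim m^{-1/2}$.*

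*Proof.* Up to time $s_0$ we have $\|W\|_F=O(\zeta^{-5})$ and $F\ge\zeta^{-7}/2$. So $g=1$, and everything locked or switched off at level $\zeta^{-6}$ exerts no force. Up to time $\zeta^{-3}$ the penalty exerts no force either. The errors of Lemma 7.2, in forces and in gate thresholds, are $O(\zeta^{40})$. They are dominated by the error terms below.

Assume for now that $|D_j|\le|O_j|/3$ on all queries, so that the drive exerts no force there. Step 4 shows that this condition persists.

*Step 1: reading.* Before time $\zeta^{-3}$ the writers move a register by at most $O^*(\zeta^4)\zeta^{-3}=O^*(\zeta)$. The reader moves $q_z^\sigma$ with velocity $y_z\zeta\rho x_z/m$ until $|J|=8K\rho$, and exerts no force beyond that level. Along this path the register is positive at both $\rho x_z$ and $\sigma e_0$. Hence, from a time $O^*(\zeta^{-1})$ until $\zeta^{-3}$,
$$q_z^\sigma=q_z^\sigma(0)+y_zx_z+O^*(\zeta).$$

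*Step 2: writing.* On that interval $\Lambda+\zeta^4D_j=\sum_zG_{jz}y_z+O^*(\zeta)$. The writer's gates are therefore fixed. Its derivative in $D_j$ at $\sigma e_0$ telescopes to $\sigma\zeta^8M_{j0}$.

The resulting force on $w_{j0}$ is $\zeta^8M_{j0}\sum_\sigma\hat\pi(\sigma e_0)\phi'(\sigma w_{j0})$. By (F1), the sum is at least $\pi_0/2$. The force on $w'_{j0}$ has the opposite sign and the same lower bound.

Before the interval starts, these two entries have moved by only $O^*(\zeta^7)$. So at some time $O^*(\zeta^{-1})$ they have signs $M_{j0}$ and $-M_{j0}$ and size $O^*(\zeta^7)$. Since $o_{j0}$ and $o'_{j0}$ have size about $\zeta^6$, the drive has not yet acted on column $0$.

*Step 3: reaching the plateau.* Fix $j$. Let $X^+\in\mathbb R^2$ consist of the positive entry among $w_{j0},w_{j0}'$ and the positive entry among $o_{j0},o_{j0}'$. Let $X^-$ consist of the absolute values of the two negative entries.

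While these signs persist, $(|D_j|,|O_j|)$ at $\sigma e_0$ equals $Y^\sigma=X^\sigma+\alpha X^{-\sigma}$, and
$$\frac{dX^\sigma}{ds}=N^\sigma+\alpha N^{-\sigma},\qquad \frac{dY^\sigma}{ds}=(1+\alpha^2)N^\sigma+2\alpha N^{-\sigma},$$
$$N^\sigma=\hat\pi(\sigma e_0)\big(n^{-1/2}\nabla\vartheta(Y^\sigma)+(\zeta^8,0)\big).$$
Here $\nabla\vartheta$ is a convex combination of $(0,0)$, $(6,-3)$ and $(1,1)$. The functional $\ell(Y)=5Y_1-4Y_2$ takes the values $0$, $42$ and $1$ on these vectors.

Thus $\ell(Y^\sigma)$ increases at rate at least $\pi_0\zeta^8$, starting from $-(4+o(1))(1+\alpha)\zeta^6$. After time $O^*(\zeta^{-2})$ it exceeds $\zeta^6$. From then on both anchors lie on the plateau.

It remains to check the signs. The first coordinates of $X^\pm$ increase. The vector $(6,-3)$ occurs in $N^\sigma$ only while $\ell(Y^\sigma)\le O(\zeta^{40})$. Its coefficient in $N^\sigma$ therefore has time integral at most
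$$\frac{(4+o(1))(1+\alpha)\zeta^6}{42(1+\alpha^2)} .$$
The second coordinates of $X^\pm$ lose at most $3(1+\alpha)$ times this amount, which is at most $(\frac47+o(1))\zeta^6$. They stay positive.

*Step 4: the queries.* Columns $a\ge1$ lie on the plateau from the start. On the plateau the quadruples move with constant velocity $\tilde V$. It is obtained from $V$ by replacing $(2-\epsilon)\pi_0$, in each entry of sign $\sigma$ in column $a$, with $\hat\pi(\sigma e_a)+\alpha\hat\pi(-\sigma e_a)$. The bias pair follows the same rule. We have $\|\tilde V-V\|_F\lesssim m^{-1/2}$.

Put $\bar w=\zeta^6+(2-\epsilon)\pi_0n^{-1/2}s$. The entries of a quadruple have size $(1+o(1))\bar w$ in columns $a\ge1$, and $O(\bar w)$ in column $0$. By Lemma 7.1, on queries
$$\frac{|D_j|}{|O_j|}\le\frac{2K+o(K)}{8K-o(K)}<\frac13 .$$
By continuity, the provisional assumption holds until $\zeta^{-3}$.

*Step 5: releasing the penalty.* Let $Z$ consist of the quadruple rows of $W-s\tilde V$. At time $\zeta^{-3}$ we have $\|Z\|_F=O^*(\zeta^{-2})$. As long as $\|Z\|_F\le\sqrt\zeta\,s$, the signs, the plateau condition and the query condition all persist. The drive then contributes exactly $\tilde V$.

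At $\tilde V$, the set $\{w_{ja},w'_{ja}\}$ does not depend on $j$. So $\Pi S$ vanishes there on every anchor. With the signs fixed, $\Pi S$ on an anchor is therefore a linear function of $Z$.

For a locked term $\frac12|P+c|+\frac12|P-c|$, the sum of the two gates has the sign of $P$ or is zero. Hence the penalty force has nonpositive inner product with $Z$. All remaining forces are $O^*(\zeta)$. It follows that $\|Z\|_F=O^*(\zeta)s$ up to time $s_0$.

The registers have size $O^*(\zeta)s_0$. This proves the lemma. ∎

### 7.6 The codeword grows

Let $F_0(W,x)$ be the sum of blocks 1–3 without locks, and put
$$\Phi(W)=\pi_0\sum_{x\text{ anchor}}F_0(W,x).$$
These functions are positively homogeneous and $O(1)$-Lipschitz in $W$. We have $\vartheta\le|D|+|O|$ and $\sum_\sigma|\phi(\sigma w)|=(2-\epsilon)|w|$. By Cauchy–Schwarz,
$$\Phi(W)\le v_0\|W\|_F-\pi_0\sum_{x\text{ anchor}}\mathrm{Pen}(S),\qquad\Phi(V)=v_0^2. \tag{5}$$
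So the direction of $V$ maximizes $\Phi$ on the unit sphere. Put
$$r=\|W\|_F,\quad\hat W=W/r,\quad\hat V=V/v_0,\quad\mathcal E=\big(v_0-\Phi(\hat W)\big)+\|\hat W-\hat V\|_F^2 .$$

Let $\rho_0=(2-\epsilon)\pi_0\rho/v_0$, so that $\rho\lesssim\rho_0\lesssim\rho$. At $\hat V$, on the query $\rho x_z$, the drive vanishes and
$$b_*|D_*|=\epsilon\rho_0\varpi,\qquad S=\epsilon\rho_0\,n^{-1/2}|Mx_z|. \tag{6}$$
The bias thus cancels the penalty, up to relative error $1/m$, and only the decoder remains.

**Lemma 7.4.** *At $\hat W$ we have $\|\Pi S\|\lesssim\mathcal E$ on anchors. On queries the drive is $\lesssim\rho\mathcal E$, and both $b_*|D_*|$ and $\Pi S$ differ from their values at $\hat V$ by $\lesssim\rho(\mathcal E+\sqrt{\epsilon\mathcal E})$.*

*Proof.* The first claim follows from (5).

Fix a query. At $\hat V$ all $|O_j|$ equal a number $\bar O\gtrsim\rho n^{-1/2}$, and $|D_j|\le\bar O/4$. Let $\Delta_j$ be the sum of the absolute changes of $D_j$ and $O_j$ between $\hat V$ and $\hat W$. Then
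$$0\le\vartheta(D_j,O_j)\le(6\Delta_j-\tfrac32\bar O)_+\le6\Delta_j^2/\bar O .$$
Since $\sum_j\Delta_j^2\lesssim\rho^2\mathcal E$, the drive is $\lesssim\rho\mathcal E$. The claim for the bias follows from $b_*\le\sqrt\epsilon$.

Finally,
$$S_j(x)=\sum_a\frac{x_a}2\big(S_j(e_a)-S_j(-e_a)\big)+\frac\epsilon2\big(|w_jx|+|w_j'x|\big).$$
The first part vanishes at $\hat V$. At $\hat W$ its projection by $\Pi$ is $\lesssim\rho\mathcal E$, by the anchor bound. The second part changes by $\lesssim\epsilon\rho\sqrt{\mathcal E}$. ∎

**Lemma 7.5.** *For $s_0\le s\le s_1$ we have $r\ge v_0s/2$ and $\mathcal E\lesssim\epsilon\rho$.*

*Proof.* By Lemma 7.3, $\mathcal E(s_0)\lesssim m^{-1/2}\le\epsilon\rho$. Work on a maximal interval starting at $s_0$ on which $\mathcal E\le\mu$ and $r\ge v_0s/2$. In this proof, primes denote $d/ds$. Define
$$H=\frac{\mathcal L(\theta(0))-\mathcal L(\theta)}{\Gamma\eta}.$$
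By (F2), $H'\ge\|W'\|_F^2=(r')^2+r^2\|\hat W'\|_F^2$. We claim that
$$|H-\Phi(W)|+|rr'-\Phi(W)|\lesssim r(\mu\mathcal E+\epsilon\rho). \tag{7}$$

For $s\ge s_0$ we have $\iota\bar s=O(\epsilon\lambda s)$. Put $P_\tau=A_\tau h$. By Lemma 7.2, both $H$ and $rr'=\langle W,W'\rangle$ are convex combinations of expressions
$$\hat{\mathbb E}\Big[y\,g\sum_\tau b_\tau T_\tau\Big]+O(\epsilon\lambda s).$$
For $H$ we take $g=1$ and $T_\tau=|P_\tau+c_\tau|-|c_\tau|$. For $rr'$ we take $T_\tau=g_\tau P_\tau$, using $\phi'(z)z=\phi(z)$. In both cases
$$|T_\tau|\le|P_\tau|,\qquad\big||P_\tau|-T_\tau\big|\le2|c_\tau|+2\delta_\tau. \tag{8}$$
We estimate the contributions separately.

- *Blocks 5–7* contribute $O^*(\zeta)r$, by the first inequality in (8).
- *On anchors*, $F_0(\hat V,x)=v_0/(2d\pi_0)\gtrsim1$. Since $\mathcal E\le\mu$ and block 7 dominates the other offsets, $F\gtrsim r$, and so $g=1$. Blocks 1–3 have offsets at most $\zeta^{-4}\le\zeta s$. By the second inequality in (8), they give $F_0(W,x)+O(\epsilon\lambda s)$. The decoder gives $\lesssim\mu\mathcal Er$, by Lemma 7.4. Replacing $\hat\pi$ by $\pi_0$ costs $\lesssim rm^{-1/2}$.
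- *On queries*, the drive has no offsets and gives $\lesssim\rho\mathcal Er+\epsilon\lambda s$. Blocks 2–4 give $O(b_*|D_*|+\|\Pi S\|)\lesssim\rho(\epsilon+\mathcal E)r$, by (6) and Lemma 7.4.

Since $\lambda\le\rho\le\mu$ and $s\lesssim r$, this proves (7). In particular $r'\in[\frac34v_0,2v_0]$.

Now
$$\Big(\frac Hr\Big)'\ge r\|\hat W'\|_F^2+\frac{r'}{r}\cdot\frac{rr'-H}{r}.$$
The ratio $s_1/s_0$ is polynomial in $m$, so its logarithm is at most $k^2$. Hence $\int r'/r\,ds\lesssim1$ and $\int ds/r\lesssim1$.

Let $\Theta=\mu\sup\mathcal E+\epsilon\rho$, with the supremum over our interval. Integrating the last inequality and using (7) gives
$$\int_{s_0}^sr\|\hat W'\|_F^2\,ds+\big(v_0-\Phi(\hat W(s))\big)\lesssim\Theta .$$
Both summands are nonnegative, by (5). Cauchy–Schwarz then yields
$$\|\hat W(s)-\hat W(s_0)\|_F^2\le\int r\|\hat W'\|_F^2\,ds\int\frac{ds}r\lesssim\Theta .$$

Thus $\sup\mathcal E\lesssim\mu\sup\mathcal E+\epsilon\rho$. The hidden power of $k$ does not depend on $C_1$, so for large $C_1$ we get $\sup\mathcal E\lesssim\epsilon\rho$. For large $C_2$ this is below $\mu/2$. Both conditions defining the interval hold strictly, so the interval extends to $s_1$. ∎

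### 7.7 The trained network

At time $s_1$ we have $\Gamma\eta r\ge\Gamma^2tv_0/2$. The offsets and blocks 5–7 change $F$ by $O^*(\zeta^{-7}+\zeta r)=O(\epsilon\lambda s_1)$. Lemma 7.2 therefore gives
$$\Big|\frac{f(x)}{\Gamma\eta r}-F_0(\hat W,x)-\mu\,\mathrm{Dec}\big(S(\hat W,x)\big)\Big|\lesssim\epsilon\lambda .$$

On anchors this yields $f\gtrsim\Gamma^2t$.

On the query $\rho x_z$, let $\hat y_z=1$ if $y_z=1$, and $\hat y_z=-1$ otherwise. By (6) and Lemmas 7.1, 7.4 and 7.5,
$$\Big|\frac{f(\rho x_z)}{\Gamma\eta r}-\epsilon\rho_0\mu\varsigma\,\hat y_z\Big|\lesssim\epsilon\rho^{3/2}+\frac{\epsilon\rho}{m}+\epsilon\lambda .$$
For large $C_2$ and $C_3$, this error is below $\epsilon\rho_0\mu\varsigma/2$. Hence
$$\hat y_z\,f(\rho x_z)\ge\tfrac14\Gamma^2t\,v_0\,\epsilon\rho_0\mu\varsigma\ge\frac{\epsilon^3}{(\ln m)^{C}} .$$

Every sample point is thus classified correctly with the stated margin. The network is nonzero on every query, and the label of a fresh query is an independent fair sign. So $R(t)=\frac12(1-2/d)$. ∎

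## 8 Conclusion

For gradient flow from arbitrary initializations of bounded operator norm, width-independent a priori bounds reach order three in the nonlinearity, and from depth three on they go no further. The residual term reflects memorization that training can really perform. A width-independent bound for deep ReLU networks with a polynomial rate must use more information about the initialization, the data or the optimizer.

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
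- J. Briët, A. Naor, O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. Electron. Res. Announc. Math. Sci., 2012.
- F. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.
- A. Daniely, E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. ALT, 2024.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.
- E. Golikov. A generalization bound for nearly-linear networks. TMLR, 2024. arXiv:2407.06765.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
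- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
- Y. Lei, Y. Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.
- M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.
- B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. ALT, 2025.
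- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- S. Yekhanin. Locally decodable codes. Found. Trends Theor. Comput. Sci., 2012.

## Appendix A. Discussion

The two proofs also measure the implicit bias of gradient flow. For uniform convergence over the ball $\|\theta-\theta(0)\|\le1$ with $L\ge3$, the optimal order is two.

For the upper bound, repeat Section 6 with $u=1+\beta$ and with $\theta(0)$ in place of $\bar\theta$. The errors $a^{(0)}_l$ are then $O(1)$, so the bound in (4) becomes $O(\epsilon^2)$.

For the lower bound, take the network of Section 7.3 and replace its active rows by $V/2$. By (6), it fits the sample with margin $\epsilon^2/\mathrm{polylog}(m)$.

In the worst case, gradient flow therefore gains exactly one power of $\epsilon$ over a ball of constant radius.

## Appendix B. Missing calculations

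### B.1 Proof of Lemma 6.2

For neuron $j$, write $\psi(c_j+w\xi)=\psi(w\xi)+h_j(w)$. The function $h_j$ is $1$-Lipschitz in $w\xi$ and is bounded by $|c_j|$. Put $n_j^2=\hat{\mathbb E}c_j^2$, so that $\sum_jn_j^2\le B_0^2$.

By homogeneity and Cauchy–Schwarz, the terms $\psi(w\xi)$ contribute at most $B\sup_{\|w\|\le1}|\hat{\mathbb E}\sigma\psi(w\xi)|$. By the contraction inequality, the expectation of this is at most $2B/\sqrt m$.

If $n_j=0$, then $h_j$ vanishes on the sample. Otherwise define, for integers $i\ge1$,
$$Z_{ji}=\frac{\sqrt m}{n_j}\sup_{\|w\|\le in_j}|\hat{\mathbb E}\sigma h_j(w)| .$$
Contraction gives $\mathbb EZ_{ji}\le2i+1$. McDiarmid's inequality gives $\mathbb P(Z_{ji}\ge2i+1+\tau)\le e^{-\tau^2/2}$. So $Y_j=\sup_i(Z_{ji}-3i-1)_+$ satisfies
$$\mathbb EY_j^2\le2\sum_{i\ge1}e^{-i^2/2}\le4 .$$

Taking $i=\lfloor\|w\|/n_j\rfloor+1$ shows that, for all $w$,
$$\sqrt m\,|\hat{\mathbb E}\sigma h_j(w)|\le3\|w\|+n_j(4+Y_j).$$
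Apply this to the rows of $U$ and use Cauchy–Schwarz over $j$. The terms $h_j$ then contribute at most $(3B+6B_0)/\sqrt m$ in expectation. ∎

### B.2 Proof of Lemma 7.1

We use an elementary interpolation fact. Let $I$ be an arithmetic progression of at least two integers. Every function on $I$ bounded by $1$ can be written as $T\mapsto\sum_{\nu\in I}\kappa_\nu|T-\nu|$, with coefficients bounded by a polynomial in $|I|$. Second differences determine the interior coefficients, and the two endpoint terms span the affine functions.

**The codeword.** Take a prime $p\in(k^2+1,\,2k^2+2]$ and $N=\lceil k/\log_2k\rceil$. Then $p^N=2^{O(k)}=O^*(1)$. Identify $\{0,1\}^k$ with a subset of the grid $\{0,\dots,k-1\}^N\subset\mathbb F_p^N$.

Let $P$ be the polynomial over $\mathbb F_p$, of degree less than $k$ in each variable, that equals $y_z$ at each $z$ and vanishes on the rest of the grid. Each value $P(\xi)$ is a fixed linear form in the message modulo $p$. We view it as an integer in $\{0,\dots,p-1\}$.

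The total degree of $P$ is below $p-1$, so $P$ sums to zero along every line. For every $w\in\mathbb F_p^N$,
$$T_{z,w}:=\sum_{\tau\in\mathbb F_p\setminus\{0\}}P(z+\tau w)\equiv-y_z\pmod p,\qquad0\le T_{z,w}\le p^2. \tag{9}$$
For $0\le i<p$ put $B_{\xi i}=1$ if $P(\xi)\ge i$, and $B_{\xi i}=-1$ otherwise. Then $B_{\xi0}=1$ and $P(\xi)=\frac12\sum_{i\ge1}(B_{\xi i}+B_{\xi0})$.

**The matrix.** Let $I=\{-K,-K+2,\dots,K\}$. The rows are indexed by $j=(\xi,i,\omega,\nu)$, where $\omega\in\{\pm1\}^{2k}$ and $\nu\in I$. Row $j$ consists of $B_{\xi i}$, then $\omega$, then a fixed sign vector of length $7K$ with sum $-\nu$. This gives item 1.

The vector $x_z$ selects $k$ entries of $\omega$. Thus $M_jx_z=T-\nu$, where $T\in I$ is the sum of those entries and $B_{\xi i}$. In particular $|M_jx_z|\le2K$. For uniform $(\omega,\nu)$, the law of $M_jx_z-B_{\xi i}$ is symmetric and does not depend on $z$. This gives item 2.

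**Extracting the bits.** Let $\chi_\omega(z)$ be the product of the selected entries of $\omega$. For different $z$ these are distinct nonconstant characters of $\omega$. They are therefore orthonormal and have mean zero.

A product of $K$ signs is a function of their sum. By the interpolation fact, there are coefficients $\kappa_\nu\lesssim1$ with $\sum_\nu\kappa_\nu|M_{(\xi,i,\omega,\nu)}x_z|=B_{\xi i}\chi_\omega(z)$. Define the linear forms
$$R_{\xi,i,z}(S)=\sqrt n\ \mathbb E_\omega\Big[\chi_\omega(z)\sum_\nu\kappa_\nu S_{(\xi,i,\omega,\nu)}\Big].$$
They vanish on constant vectors. Bessel's inequality gives $\mathbb E_{\xi,i}\sum_zR_{\xi,i,z}(S)^2\lesssim\|S\|^2$. At $S=n^{-1/2}|Mx_{z'}|$, the form $R_{\xi,i,z}$ equals $B_{\xi i}$ if $z=z'$, and is zero otherwise.

**Decoding.** For $\nu\in\{0,\dots,p^2\}$ define
$$Q_{\omega,w,\nu}=\sum_z\chi_\omega(z)\Big[\frac12\sum_{\tau\ne0}\sum_{i\ge1}\big(R_{z+\tau w,i,z}+R_{z+\tau w,0,z}\big)-\nu R_{z+w,0,z}\Big].$$
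At $S=n^{-1/2}|Mx_z|$ we have $|Q_{\omega,w,\nu}|=|T_{z,w}-\nu|$.

For fixed $z$ and $\tau\neq0$, the point $z+\tau w$ is uniform when $w$ is uniform. Orthonormality of the characters and Cauchy–Schwarz therefore give, for all $S$,
$$\mathbb E_{\omega,w}Q_{\omega,w,\nu}(S)^2\lesssim\|S\|^2. \tag{10}$$

Choose $\kappa'_\nu\lesssim1$ so that, for integers $T\in[0,p^2]$, the sum $\sum_\nu\kappa'_\nu|T-\nu|$ equals $1$ if $T\equiv-1\pmod p$, and $-1$ otherwise. Put
$$\mathrm{Dec}(S)=\varsigma\ \mathbb E_{\omega,w}\sum_\nu\kappa'_\nu\,|Q_{\omega,w,\nu}(S)| .$$
Item 3 follows from (9).

Finally, split the averaging weight and the factor $\varsigma$ evenly between the coefficients and the linear forms. By (10), the function $\mathrm{Dec}$ is admissible when $\varsigma$ is a suitable fixed negative power of $k$. ∎
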